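# Delocalization and Spectral Universality in Deep Orthogonal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pennington, Schoenholz and Ganguli found that the Jacobian spectrum of a very deep critical network with Haar orthogonal weights approaches a law that forgets the details of a smooth nonlinearity. We determine which other orthogonal weights produce this law. We take Gaussian inputs, a smooth damped activation with nonzero curvature at the origin, and any orthogonal weights whose joint law is unchanged by flipping the sign of a neuron. We prove that the empirical spectrum converges to the universal law whenever products of consecutive weight matrices delocalize, meaning that their mean inverse participation ratio tends to zero. For weights that are stationary in depth, this condition is also necessary for convergence at every fraction of the depth. No further relation between width and depth is needed, and two connections per neuron can suffice. Under a stronger, uniform delocalization condition, convergence also holds for SiLU and GELU. With suitable random offsets in the biases, the criterion applies to tanh and erf networks with deterministic, even tied, weights.

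## 1 INTRODUCTION

Very deep networks can train much faster when the singular values of their input-output Jacobian start near one [1, 2]. Pennington, Schoenholz and Ganguli [3] asked how this spectrum depends on the nonlinearity, the weights and the depth. They found a double scaling limit in which a large class of smooth nonlinearities share one limiting spectrum, and they argued that the weights must be orthogonal for a limit to exist. Their calculation treats the layers as freely independent, and their orthogonal weights are Haar distributed.

Freeness at fixed depth has since been proved for Gaussian weights [4] and for Haar weights [5, 6]. Jacobian norms have been studied at fixed depth for more general ensembles [7]. Recent theorems at large depth treat products of Gaussian matrices [8] and of Haar matrices with projections [9]. Meanwhile, networks with a thousand or more layers have been trained from convolutional [10] and sparse [11] orthogonal initializations. When each neuron has a bounded number of connections, large width makes neither the pre-activations Gaussian nor the layers free. At fixed depth, a butterfly network simply splits into blocks of bounded size.

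So which orthogonal weights give the universal spectrum? For damped activations with nonzero curvature, Gaussian inputs and sign-symmetric stationary weights, we show that one number decides: the mean inverse participation ratio of products of the weights. When it tends to zero, depth itself creates both the Gaussian signal and the freeness. Otherwise the universal law fails at some fraction of the depth.

The closest random matrix results obtain freeness from flat matrices with random signed permutations [12], or from weak covariance in a Gaussian matrix series [13]. The latter idea guides one step of our proof. Here, however, single layers can be arbitrarily sparse, and every factor of the Jacobian depends nonlinearly on all earlier layers.

## 2 PRELIMINARIES

### 2.1 Problem Setup

The network has width $N$, depth $L$ and orthogonal matrices $O^1,\dots,O^L$:
$$x^l=\phi(h^l),\qquad h^l=\sigma_wO^lx^{l-1}+b^l,\qquad J^l=\frac{\partial x^l}{\partial x^0}.$$

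The weights are **sign-symmetric** if their joint law is invariant under $O^l\mapsto S^lO^lS^{l-1}$ for all diagonal sign matrices $S^0,\dots,S^L$. Any sequence of weights can be made sign-symmetric with one random bit per neuron, without changing its sparsity. The layers need not be independent. The weights are **stationary** if the law of $(O^{l+1},\dots,O^{l+n})$ does not depend on $l$.

Throughout, $\phi$ is $C^3$ with bounded first three derivatives, and
$$\phi(0)=0,\qquad \phi'(0)=1,\qquad \alpha:=\phi''(0)\neq0,\qquad\gamma:=\phi'''(0).$$
This is the generic case of the smooth class in [3]. We call $\phi$ **damped** if, for some $c>0$ and all $x$,
$$\phi(x)^2+\phi(-x)^2\le 2x^2\big(1-c\min(x^2,1)\big).\tag{1}$$
Near zero this says $\frac34\alpha^2+\gamma<0$, the strict form of the non-explosion condition of Li, Nica and Roy [14].

We call $\phi$ a **smooth rectifier** if $\phi(x)-\phi(-x)=2x$. After normalization, SiLU, GELU and centered softplus are smooth rectifiers.

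### 2.2 Review of Signal Propagation

Let $Z$ be standard normal. As in [3], we choose the critical parameters with fixed point $q^*$:
$$\sigma_w^{-2}=\mathbb E\,\phi'(\sqrt{q^*}Z)^2,\qquad \sigma_b^2=q^*-\sigma_w^2\,\mathbb E\,\phi(\sqrt{q^*}Z)^2 .$$
As $q^*\to0$, Taylor expansion gives $\sigma_w^2=1-(\alpha^2+\gamma)q^*+o(q^*)$ and $\sigma_b^2\sim\alpha^2(q^*)^2/4$.

The biases have i.i.d. $\mathcal N(0,\sigma_b^2)$ entries. The input has i.i.d. centered Gaussian entries, scaled so that $h^1\sim\mathcal N(0,q^*\mathrm{Id})$. Weights, biases and input are independent. The **double scaling limit** is
$$L\to\infty,\qquad 4\alpha^2q^*L\to\sigma_0^2\in(0,\infty),$$
where the width and the weight ensemble may depend on $L$ in any way.

### 2.3 Review of Free Probability and Other Tools

If a law has free cumulants $k_j$ with $k_1\ne0$, its S-transform is defined by letting $z\mathcal S(z)$ be the compositional inverse of $\sum_jk_jz^j$. S-transforms multiply under the free multiplicative convolution $\boxtimes$ [16]. The smooth universal law of [3] is the compactly supported measure $\nu_{\sigma^2}$ with $\mathcal S(z)=e^{-\sigma^2z}$, also called the free log-normal law [17].

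We write $\operatorname{tr}$ for the normalized trace. For random matrices and vectors, put $\|M\|_p=(\mathbb E\operatorname{tr}|M|^p)^{1/p}$ and $\|v\|=(\mathbb E|v|^2/N)^{1/2}$. Besides textbook inequalities, we use two results.

*Noncommutative Khintchine inequality* [18]. For symmetric matrices $M_b$, independent uniform signs $s_b$ and integers $p\ge1$,
$$\mathbb E\operatorname{tr}\Big(\sum s_bM_b\Big)^{2p}\le C_p\operatorname{tr}\Big(\sum M_b^2\Big)^p.\tag{2}$$

*Stein kernel bound* [19, Prop. 3.1]. Let $V$ be a centered random vector with a smooth density. Suppose a random matrix $\Theta$ satisfies $\mathbb E[Vf(V)]=\mathbb E[\Theta\nabla f(V)]$ for all test functions $f$. Then, for $v>0$,
$$W_2\big(V,\mathcal N(0,v\,\mathrm{Id})\big)^2\le v^{-1}\,\mathbb E\|\Theta-v\,\mathrm{Id}\|_{\rm HS}^2 .\tag{3}$$

## 3 A CRITERION FOR UNIVERSALITY

### 3.1 Inverse Participation Ratios

For neurons $a=(l,i)$ and $b=(m,j)$ with $l\ge m$, let
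$$\rho_{ab}=\rho_{ba}=(O^l\cdots O^{m+1})_{ij},$$
where an empty product is the identity. Define
$$\kappa=\frac1{NL^2}\sum_{a,b}\rho_{ab}^4,\qquad \kappa_{\max}=\max_a\frac1L\sum_b\rho_{ab}^4 .$$
Then $\max(1/N,1/L)\le\kappa\le\kappa_{\max}\le1$. Small $\kappa$ means that a signal sent from a typical neuron through the linear network is spread over many neurons at a typical layer.

### 3.2 Main Results

We call the spectrum **universal** if, for every $t\in(0,1]$, the empirical eigenvalue distribution of $J^{\lfloor tL\rfloor}(J^{\lfloor tL\rfloor})^T$ converges weakly in probability to $\nu_{t\sigma_0^2}$ in the double scaling limit.

**Theorem 1.** *Let $\phi$ be damped and the weights sign-symmetric.*

1. *If $\mathbb E\kappa\to0$, the spectrum is universal.*
2. *If the weights are stationary and the spectrum is universal, then $\mathbb E\kappa\to0$.*

Smooth rectifiers amplify large pre-activations, so for them we ask for delocalization at every neuron.

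**Theorem 2.** *There is an absolute constant $p_0$ with the following property. If $\phi$ is a smooth rectifier, the weights are sign-symmetric, and $\kappa_{\max}(\log NL)^{p_0}\to0$ in probability, then the spectrum is universal.*

### 3.3 Deterministic Weights

For sigmoids, the signs can be moved into the biases. Let $\psi$ be tanh or erf. Shift its operating point, as in [15], by setting
$$\phi(x)=\frac{\psi(\mu+x)-\psi(\mu)}{\psi'(\mu)}.$$

**Corollary 3.** *Fix a sufficiently small $\mu\neq0$. Let the $O^l$ be arbitrary orthogonal matrices, possibly deterministic, and put $W^l=\sigma_wO^l/\psi'(\mu)$. Let $s^1,\dots,s^L$ be independent uniform sign vectors, and $s^0=0$. Consider the network*
$$x^l=\psi\big(W^lx^{l-1}+\tilde b^l\big),\qquad \tilde b^l=b^l+\mu s^l-\psi(\mu)W^ls^{l-1},$$
*with the input of Section 2.2 multiplied by $\psi'(\mu)$. Both parts of Theorem 1 hold for this network.*

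*Proof.* The function $\big(1-\frac{\phi(x)^2+\phi(-x)^2}{2x^2}\big)/\min(x^2,1)$ extends continuously to $(\mu,x)\in\mathbb R\times[0,\infty]$ and is positive at $\mu=0$. By compactness, $\phi$ is damped for small $\mu$. Also $\alpha=\psi''(\mu)/\psi'(\mu)\ne0$.

Let $S^l=\operatorname{diag}(s^l)$ for $l\ge1$, and let $S^0$ be an independent uniform sign matrix, which the Gaussian input absorbs. Since $\psi$ is odd,
$$\psi(\mu s+h)=s\psi(\mu)+\psi'(\mu)\,s\phi(sh).$$
Subtract $\mu s^l$ from the pre-activations and multiply by $S^l$. This gives the $\phi$-network with weights $S^lO^lS^{l-1}$, and preserves the singular values of the Jacobians. ∎

## 4 SPECIAL CASES OF DEEP ARCHITECTURES

Table 1 evaluates the criterion for several architectures. Signs are supplied either through the weights or as in Corollary 3.

**Table 1: Delocalization of weights as $L\to\infty$**

| Layer | Connections per neuron | $\mathbb E\kappa\to0$ exactly when |
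|---|---|---|
| Haar, or randomly permuted Hadamard | $N$ | $N\to\infty$ |
| $45^\circ$ rotations on a random pairing | 2 | $N\to\infty$ |
| One $45^\circ$ rotation of a random pair | at most 2 | $N\to\infty$ and $L/N\to\infty$ |
| Butterfly stage | 2 | $N\to\infty$ |
| Tied two-channel convolution | 2 | $N\to\infty$ |
| $1\times1$ convolution, $c$ channels, $c$ fixed | $c$ | never |

### 4.1 Exchangeable Neurons

**Corollary 4.** *Let $\phi$ be damped. Let the layers be i.i.d., with a law invariant under left and right multiplication by signed permutations. Put $\iota=N^{-1}\mathbb E\sum_{ij}(O^1_{ij})^4$. The spectrum is universal if and only if $N\to\infty$ and $L(1-\iota)\to\infty$.*

*Proof.* Since $\kappa\ge1/N$, we may assume $N\to\infty$. For a unit vector $v$, averaging over a signed permutation gives
$$\mathbb E|O^1v|_4^4=\iota|v|_4^4+\frac{3(1-\iota)}{N-1}\big(1-|v|_4^4\big).$$
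This affine map has fixed point $3/(N+2)$ and slope $\lambda=1-(1-\iota)\frac{N+2}{N-1}$. Therefore
$$\mathbb E\kappa=\frac3{N+2}+\frac{N-1}{N+2}\cdot\frac1{L^2}\sum_{l,m}\lambda^{|l-m|},$$
which tends to zero exactly when $L(1-\iota)\to\infty$. ∎

This gives the first three rows of the table. A single rotation has $1-\iota=1/N$.

### 4.2 Butterflies and Convolutions

A *window* $I$ is a set of consecutive layers. Let $\kappa_I$ be $\kappa$ computed within $I$, so that $\kappa_I\le(L/|I|)^2\kappa$. Cutting the network into $\lfloor L/n\rfloor$ windows of $n$ layers gives
$$\kappa^{1/2}\le\operatorname{avg}_I\kappa_I^{1/2}+n/L.\tag{4}$$
The proof is in Sec. 1 of the supplementary material (SM).

In a butterfly, $N=2^d$ and layer $l$ rotates tensor factor $l \bmod d$ by $45^\circ$. For $|l-m|<d$, each row of the product has fourth powers summing to $2^{-|l-m|}$. So $\kappa_I\le3/n$ for $n\le d$. Now let $n\to\infty$ slowly in (4).

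For the convolution, place two channels on a cycle of length $N/2$ and use in every layer
$$(Ox)_1(j)=\frac{x_1(j-1)+x_2(j-1)}{\sqrt2},\qquad (Ox)_2(j)=\frac{x_1(j+1)-x_2(j+1)}{\sqrt2}.$$
This is the Hadamard walk [20]. Its dispersion relation is $\sin\omega(\theta)=\sin\theta/\sqrt2$, and $\omega''$ and $\omega'''$ have no common zero. By van der Corput's lemma, the entries of $O^n$ are $O(n^{-1/3})$ for $n<N/4$. Thus (4) applies again.

If $N>4L$, this convolution also has $\kappa_{\max}=O(L^{-2/3})$. So Theorem 2 covers its sign-symmetrized SiLU network whenever $4L<N\le L^{O(1)}$.

A $1\times1$ convolution never moves a signal outside its $c$ channels, so $\kappa\ge1/c$.

## 5 UNIVERSALITY FROM DEPTH

### 5.1 A Moving Frame

Replace $O^l$ by $S^lO^lS^{l-1}$ with independent uniform signs $s_a$, and condition on the $O^l$. This does not change the law of the network. To prove sufficiency, it is enough to treat deterministic sequences of $O^l$ that satisfy the delocalization hypothesis. We may also take $t=1$, since the first $\lfloor tL\rfloor$ layers satisfy the same hypothesis.

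Put $\varepsilon=\sqrt{q^*}$ and $U_l=O^l\cdots O^1$. For $a=(l,i)$, let
$$u_a=U_l^Te_i,\qquad P_a=u_au_a^T,\qquad y_l=\varepsilon^{-1}U_l^TS^lh^l,\qquad g_a=\langle u_a,y_l\rangle .$$
Each layer gives an orthonormal basis, and $\langle u_a,u_b\rangle=\rho_{ab}$. We write $a\in l$ or $a\in I$ to specify the layer of $a$.

Define an even function $B$ and an odd function $A$, both vanishing at zero, by
$$f_s(x):=\sigma_w\,s\,\phi(s\varepsilon x)/\varepsilon=x+s\varepsilon B(x)+\varepsilon^2A(x),\qquad s=\pm1.$$
With $\beta=\sigma_b/\varepsilon$ and $Y_1=\mathrm{Id}$, the network becomes
$$y_{l+1}=\sum_{a\in l}f_{s_a}(g_a)u_a+\beta\xi_l,\qquad Y_{l+1}=\sum_{a\in l}f'_{s_a}(g_a)P_a\,Y_l .\tag{5}$$
Here $y_1,\xi_1,\xi_2,\dots$ are independent standard Gaussian vectors, independent of the signs. Since $J^l=S^lU_lY_{l+1}S^0$, it suffices to study $Y$.

Write $\hat x=\min(|x|,1/\varepsilon)$. Taylor's theorem gives
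$$|B'(x)|\le C\hat x,\qquad |A'(x)|\le C(1+\hat x^2),\qquad \beta^2/\varepsilon^2\to\alpha^2/4.\tag{6}$$
Moreover, $B$ and $A$ converge locally uniformly, with their first derivatives, to
$$B_0(x)=\tfrac\alpha2x^2,\qquad A_0(x)=\tfrac\gamma6x^3-\tfrac{\alpha^2+\gamma}2x .$$
Note that $\mathbb E[ZA_0(Z)]=\mathbb EA_0'(Z)=-\alpha^2/2$.

For rectifiers we use a clipped version of (5), which agrees with it with probability tending to one (SM Sec. 5).

### 5.2 Sufficiency

Let $T=\lim\varepsilon^2L=\sigma_0^2/(4\alpha^2)$. Cut the layers into $K$ windows $I_1,\dots,I_K$ whose sizes differ by at most one. Put $\delta=T/K$, and take $K$ large enough that $\delta\le1$.

The symbol $o(1)$ refers to $L\to\infty$ at fixed $K$. A nonnegative quantity is **negligible** if its $\limsup_{L\to\infty}$ tends to zero as $\delta\to0$. Unless stated otherwise, constants do not depend on $L$, $N$, $K$ or the weights, and bounds hold for all sufficiently large $L$.

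**Proposition 5 (Gaussian signal).** *There are standard Gaussian vectors $G^1,\dots,G^K$ such that $\max_k\max_{l\in I_k}\|y_l-G^k\|$ is negligible. Each $G^k$ is a function of $y_1$, the variables $s_a,\xi_l$ of earlier windows, and auxiliary independent randomness. Moreover, $\operatorname{avg}_a\mathbb E\hat g_a^4\le C$.*

For $a\in I_k$ write $G_a=\langle u_a,G^k\rangle$, and put
$$X_k=|I_k|^{-1/2}\sum_{a\in I_k}s_aG_aP_a .$$
By (2), $\|X_k\|_p\le C_p$. The same bound holds for partial sums.

**Proposition 6 (freeness).** *For fixed $K$, the normalized trace of every word in $X_1,\dots,X_K$ converges in $L^2$ to the corresponding moment of $K$ free standard semicircular variables.*

We now freeze the coefficients of (5) in each window. Let $l_k$ be the first layer of $I_k$, and $l_{K+1}=L+1$. Define $Q_1=\mathrm{Id}$ and
$$Q_{l+1}=Q_l+\sum_{a\in l}\big(\varepsilon s_a\alpha G_a+\varepsilon^2A_0'(G_a)\big)P_a\,Q_{l_k},\qquad l\in I_k .$$
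Lemma S1(a) and interpolation give, in every norm $\|\cdot\|_p$,
$$Q_{l_{k+1}}=\big(1-\tfrac12\alpha^2\delta+\alpha\sqrt\delta X_k+o(1)\big)Q_{l_k}.$$

Let $\pi_\delta$ be the law of $(1-\frac12\alpha^2\delta+\alpha\sqrt\delta x)^2$ for a standard semicircular $x$. By Proposition 6, the moments of $Q_{l_{k+1}}Q_{l_{k+1}}^T$ converge to those of $\pi_\delta^{\boxtimes k}$. The free cumulants of $\pi_\delta$ are
$$k_1=1+O(\delta^2),\qquad k_2=4\alpha^2\delta+O(\delta^2),\qquad k_j=O(\delta^{j/2})\quad(j\ge3).$$
Its S-transform is therefore $1-4\alpha^2\delta z+O(\delta^{3/2})$, coefficient by coefficient.

The $K$th power of this series tends to $e^{-\sigma_0^2z}$, so $\pi_\delta^{\boxtimes K}\to\nu_{\sigma_0^2}$ in moments and hence weakly. Each coefficient of the $k$th power is bounded uniformly in $k\le K$, and the constant term is near one. So the moments of $\pi_\delta^{\boxtimes k}$ are uniformly bounded too. With (2), this yields
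$$\|Q_l\|_p\le C_p,\qquad \|Q_l-Q_{l_k}\|_p\le C_p\sqrt\delta\qquad(l\in I_k).\tag{7}$$

We have no such moment bounds for $Y_l$, so we measure the error logarithmically. Put
$$\Delta_l=Y_l-Q_l,\qquad e_l=\mathbb E\operatorname{tr}\log(\mathrm{Id}+\Delta_l^T\Delta_l).$$

**Proposition 7 (comparison).** *The error $e_{L+1}$ is negligible.*

**Proof of Theorem 1(1) and Theorem 2.** The expected fraction of singular values of $\Delta_{L+1}$ above $\eta>0$ is at most $e_{L+1}/\log(1+\eta^2)$. By Weyl's inequalities, the expected Lévy distance between the singular value distributions of $Y_{L+1}$ and $Q_{L+1}$ is negligible. Let $L\to\infty$ and then $K\to\infty$. ∎

### 5.3 Necessity

Let $I$ consist of the first $\lfloor tL\rfloor$ layers, and now put $\delta=tT$. Define $X$, $Q$ and $e_l$ as above on this single window, with $G=y_1$.

**Proposition 8.** *For damped $\phi$, the ratio $e_{|I|+1}/\delta$ is negligible, uniformly over all orthogonal weights.*

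**Proof of Theorem 1(2).** Expectations now include the weights. We have $\|Q_{|I|+1}-\mathrm{Id}-\alpha\sqrt\delta X\|_2\le C\delta$. By Proposition 8,
$$Y_{|I|+1}=\mathrm{Id}+\alpha\sqrt\delta\,(X+E),$$
where for each $\eta>0$ a negligible expected fraction of the singular values of $E$ exceeds $\eta$.

The matrix $X$ is symmetric, has the same law as $-X$, and satisfies $\|X\|_2=1$. So by Weyl's inequalities, its mean eigenvalue distribution is at negligible Lévy distance from the mean distribution of
$$\frac{\sigma_i(Y_{|I|+1})-1}{|\alpha|\sqrt\delta},\tag{8}$$
where the $\sigma_i$ are singular values.

If the spectrum is universal, (8) has the same limit as for Haar weights with $N=L$, by part 1. For those weights $X$ is asymptotically semicircular, by Proposition 6. Hence the mean eigenvalue distribution of our $X$ is at negligible distance from the semicircle law. Since $\|X\|_6\le C$, the quantity $|\mathbb E\operatorname{tr}X^4-2|$ is negligible.

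As in free fourth moment theorems [21], we compute this excess exactly. Pairing the signs and using $\mathbb E[G_a^2G_b^2\mid O]=1+2\rho_{ab}^2$ gives
$$\mathbb E\operatorname{tr}X^4=\frac1{N|I|^2}\,\mathbb E\sum_{a,b\in I}(1+2\rho_{ab}^2)(2\rho_{ab}^2+\rho_{ab}^4)-\frac6{|I|}\ \ge\ 2+5\,\mathbb E\kappa_I-\frac6{|I|}.$$
So $\mathbb E\kappa_I$ is negligible. Stationarity and (4) give $\mathbb E\kappa\le\mathbb E\kappa^{1/2}\le(\mathbb E\kappa_I)^{1/2}+t$. Let $L\to\infty$ and then $t\to0$. ∎

## 6 DISCUSSION

For damped activations with nonzero curvature, Gaussian inputs and sign-symmetric stationary weights, the smooth law of [3] holds at every fraction of the depth exactly when the weights delocalize. Dense layers, independent layers and rotation invariance are all unnecessary. The criterion involves only the linear network, so it can be checked before the activation is chosen.

Our theorems concern the empirical distribution and do not exclude $o(N)$ outlying singular values. They do not cover piecewise linear activations, or the case $\alpha=0$, which includes tanh without bias offsets. Biases are drawn separately for each neuron, even in convolutional layers. For rectifiers we prove only sufficiency. Finding the criterion in these remaining cases is a natural next step.

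---

# Supplementary Material

## 1 Averaging over delocalized bases

Let $\mathcal C_I=|I|^{-1}\sum_{a\in I}P_a\otimes P_a$. Then $\|\mathcal C_I\|_{\rm HS}^2=N\kappa_I\le N$, so (4) is the triangle inequality.

**Lemma S1.** *Let $G$ be a standard Gaussian vector, $G_a=\langle u_a,G\rangle$, and $\mathbb EF(Z)^2\le1$.*

*(a)* $\ \big\||I|^{-1}\sum_{a\in I}F(G_a)P_a-\mathbb EF(Z)\,\mathrm{Id}\big\|_2^2\le\kappa_I^{1/2}$.

*(b) If $F$ is odd, then* $\big\||I|^{-1}\sum_{a\in I}F(G_a)u_a-\mathbb E[ZF(Z)]\,G\big\|^2\le\kappa_I$.

*(c) For every matrix $M$ and every layer $l$,*
$$\frac1{NL}\sum_a\sum_{b\in l}\langle u_a,Mu_b\rangle^4\le(\kappa\operatorname{tr}|M|^8)^{1/2}.$$

*Proof.* If the Hermite expansion of $F$ starts in degree $j$ or later, then $|\mathbb EF(G_a)F(G_b)|\le|\rho_{ab}|^j$.

For (a), subtract the mean of $F$. The left side is at most $(N|I|^2)^{-1}\sum_{a,b\in I}|\rho_{ab}|^3$. Apply Cauchy–Schwarz and $\sum_{a,b\in I}\rho_{ab}^2=N|I|^2$.

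For (b), subtract the linear part of $F$, expand the square, and use $j=3$.

For (c), put $v_b=Mu_b$. The left side is $N^{-1}$ times the Hilbert–Schmidt inner product of $\mathcal C_{\{1,\dots,L\}}$ and $\sum_{b\in l}(v_bv_b^T)^{\otimes2}$. The squared norm of the latter is
$$\sum_{b,b'\in l}\langle u_b,M^TMu_{b'}\rangle^4\le\sum_{b\in l}\langle u_b,(M^TM)^2u_b\rangle^2\le N\operatorname{tr}|M|^8.\qquad∎$$

## 2 Freeness of the window sums

We prove Proposition 6. In this section, constants may depend on $K$ and on the word. Define a seminorm by
$$[M]^2=\frac1{NL}\sum_a\mathbb E\langle u_a,Mu_a\rangle^2 .$$
It satisfies $\mathbb E(\operatorname{tr}M)^2\le[M]^2\le\|M\|_2^2$, and conditional expectations contract it. Let $\tau(w)$ be the free semicircular moment of a word $w$. We prove the stronger statement
$$[w-\tau(w)\mathrm{Id}]\to0$$
by induction on the length of $w$. The empty word is trivial.

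Let $X=X_k$ be the letter of largest index in $w$, and let $I=I_k$. Let $\mathcal F$ be generated by $G^1,\dots,G^k$ and the signs of earlier windows. The signs in $I$ are independent of $\mathcal F$.

**Flipping a sign.** Let $w^{(b)}$ be the result of flipping $s_b$, for $b\in I$. This subtracts $2|I|^{-1/2}s_bG_bP_b$ from $X$. Expand, using $P_bMP_b=\langle u_b,Mu_b\rangle P_b$. Then $w-w^{(b)}$ is a sum of boundedly many terms
$$|I|^{-j/2}c_b\,MP_bM',\qquad j\ge1.\tag{S1}$$
Here $M$ and $M'$ are subwords that do not depend on $b$. The scalar $c_b$ is a constant times $(s_bG_b)^j$ times $j-1$ factors $\langle u_b,M''u_b\rangle$, with subwords $M''$.

Taking the diagonal in an orthonormal basis contracts Schatten norms. Hence $\Gamma_l=\sum_{b\in l}c_bP_b$ is bounded in every $\|\cdot\|_p$. The terms with $j=1$ have $c_b=2s_bG_b$, and there is one for each factorization $w=MXM'$.

**Concentration.** By the Efron–Stein inequality, $[w-\mathbb E(w\mid\mathcal F)]^2$ is at most a bounded sum of terms
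$$\frac C{|I|}\sum_{l\in I}\frac1{NL}\sum_a\sum_{b\in l}\mathbb E\,\langle u_a,M\Gamma_lu_b\rangle^2\langle u_a,M'^Tu_b\rangle^2 .$$
Each is $O(\kappa^{1/2})$, by Cauchy–Schwarz and Lemma S1(c).

**The conditional mean.** Write $w=w_0Xw_1$, where $w_0$ does not contain $X$. We have
$$\mathbb E(s_bw_1\mid\mathcal F)=\tfrac12\mathbb E\big(s_b(w_1-w_1^{(b)})\mid\mathcal F\big).$$
Applying (S1) to $w_1$ gives
$$\mathbb E(w\mid\mathcal F)=\sum_{w_1=MXM'}\mathbb E\big(w_0\Phi(M)M'\mid\mathcal F\big)+O(|I|^{-1/2}),$$
where
$$\Phi(M)=\frac1{|I|}\sum_{b\in I}G_b^2\langle u_b,Mu_b\rangle P_b .$$
The error is measured in $\|\cdot\|_2$. It collects the terms with $j\ge2$, each of which is $|I|^{-(j+1)/2}$ times a sum of $|I|$ matrices bounded in $\|\cdot\|_2$.

By the induction hypothesis and Lemma S1(a),
$$\|\Phi(M)-\tau(M)\mathrm{Id}\|_1\le C[M-\tau(M)\mathrm{Id}]+C\|\Phi(\mathrm{Id})-\mathrm{Id}\|_2\to0.$$
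All higher norms are bounded, so the convergence holds in every $\|\cdot\|_p$. Now apply the induction hypothesis to $w_0M'$. In the seminorm, $w$ approaches the scalar
$$\sum_{w_1=MXM'}\tau(M)\,\tau(w_0M').$$
This equals $\tau(w)$, as one sees by sorting noncrossing pairings according to the partner of the first $X$. ∎

## 3 Gaussian approximation of the signal

We prove Proposition 5 for damped $\phi$.

**Lemma S2.** *There are $c,C,C_0>0$ such that, for small $\varepsilon$, all $R\ge1$ and all real $x,z,r,r'$,*
$$\begin{aligned}&\mathbb E_s\big(f_s(x)-f_s(z)-s\varepsilon r-\varepsilon^2r'\big)^2+c\varepsilon^2\hat x^4\,1_{|x|>C_0|z|}\\&\qquad\le(1+CR^2\varepsilon^2)(x-z)^2+C\varepsilon^2\big(z^41_{|z|>R}+r^2+r'^2\big).\end{aligned}$$

*Proof.* Let $p_o(u,v)$ and $p_e(u,v)$ be the divided differences of the odd and even parts of $\phi$. With $(u,v)=(\varepsilon x,\varepsilon z)$,
$$f_s(x)-f_s(z)=\sigma_w(x-z)(p_o+sp_e).$$
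For $\theta>0$ put $D=p_o^2+(1+\theta)p_e^2$, a bounded function. By Young's inequality, the expectation in the lemma is at most
$$(D+C\varepsilon^2)(x-z)^2+C_\theta\varepsilon^2(r^2+r'^2).$$

Taylor's theorem gives $D\le1+C(u^2+v^2)$ and $|\partial_vD|\le C(|u|+|v|)$. For $|v|\le|u|/2$ we also have $|\partial_vD|\le C/|u|$, because $\phi'$ is bounded.

By (1) and the bound $p_e(u,0)^2\le C\min(u^2,1)$, we can fix $\theta$ so that $D(u,0)\le1-c'\min(u^2,1)$. Thus, for $|v|\le|u|/2$,
$$D(u,v)\le1-\min(u^2,1)\,(c'-C|v|/|u|).$$

Take $C_0$ large. If $|x|>C_0|z|$, this gives $(D-1)(x-z)^2\le-c\varepsilon^2\hat x^4$. Otherwise,
$$(D-1)(x-z)^2\le C\varepsilon^2z^2(x-z)^2\le C\varepsilon^2\big(R^2(x-z)^2+z^41_{|z|>R}\big).\qquad∎$$

The factor $R^2$ is handled by a form of Osgood's uniqueness argument.

**Lemma S3.** *Let $d_l\ge0$ and $d_1=0$. Suppose that, for every fixed $R\ge1$ and all $m\le l\le L+1$,*
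$$d_l\le e^{CR^2(\varepsilon^2(l-m)+\delta)}\big(d_m+Ce^{-R^2/10}+\eta\big),$$
*where $\eta$ is negligible and $C$ does not depend on $R$. Then $\max_ld_l$ is negligible.*

*Proof.* Suppose $d_m$ is negligible, and consider the range $\varepsilon^2(l-m)\le1/(20C)$. On it, the iterated upper limit of $\max d_l$ is at most $Ce^{-R^2/20}$ for every $R$, hence zero. Boundedly many such ranges cover all layers. ∎

**One window.** Let $G$ be a standard Gaussian vector independent of the signs and biases of a window $I$. Start $z$ at $G$ and set
$$z_{l+1}=z_l+\sum_{a\in l}\big(\varepsilon s_aB(G_a)+\varepsilon^2A(G_a)\big)u_a+\beta\xi_l,\qquad l\in I.$$
We claim that, for every deterministic unit vector $v$,
$$\|\langle v,z_l-G\rangle\|_{L^p}\le C_p\sqrt\delta.\tag{S2}$$
For the sign and bias terms, this follows from the scalar Khintchine inequality and (6). The drift term is odd in $G$, so it has mean zero. Each layer contributes to its gradient a vector of length
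$$\varepsilon^2\Big(\sum_{a\in l}A'(G_a)^2\langle v,u_a\rangle^2\Big)^{1/2},$$
whose $L^p$ norm is at most $C_p\varepsilon^2$. The Gaussian $L^p$ Poincaré inequality therefore bounds the drift by $C_p\delta$. This proves (S2).

For $a\in l$ put $z_a=\langle u_a,z_l\rangle$. Apply Lemma S2 with
$$x=g_a,\qquad z=z_a,\qquad r=B(G_a)-B(z_a),\qquad r'=A(G_a)-A(z_a).$$
By (6) and (S2), $\mathbb E(r^2+r'^2)\le C\delta$. Also
$$\mathbb Ez_a^41_{|z_a|>R}\le16\,\mathbb EZ^41_{|Z|>R/2}+16\,\mathbb E(z_a-G_a)^4\le C(e^{-R^2/10}+\delta).$$
So $d_l=\|y_l-z_l\|^2$ satisfies
$$d_{l+1}+c\varepsilon^2\operatorname*{avg}_{a\in l}\mathbb E\hat g_a^41_{|g_a|>C_0|z_a|}\le(1+CR^2\varepsilon^2)d_l+C\varepsilon^2(e^{-R^2/10}+\delta).\tag{S3}$$
Delocalization has not been used so far.

**The end of a window.** Let $z_{\rm end}$ be the final value of $z$. We claim that $\kappa_I\to0$ implies
$$N^{-1/2}W_2\big(z_{\rm end},\mathcal N(0,\mathrm{Id})\big)\le C\delta^2+o(1).\tag{S4}$$

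By Lemma S1(b), $G$ plus the total drift equals $(1-\alpha^2\delta/2)G+o(1)$ in $\|\cdot\|$. The total noise is
$$V=\varepsilon\sum_{a\in I}\zeta_au_a,\qquad\zeta_a=s_aB(G_a)+\sigma\xi_a,\qquad\sigma=\beta/\varepsilon,$$
where the $\xi_a=\langle u_a,\xi_l\rangle$ are independent standard normals. Replace $B$ by $B_H=B\,1_{[-H,H]}$. This changes $V$ in $\|\cdot\|$ by an amount that tends to zero as $H\to\infty$, uniformly in $L$.

Condition on $G$, and put $h=|B_H(G_a)|$. Let $n_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Integration by parts gives $\mathbb E\zeta_af(\zeta_a)=\mathbb E\vartheta_a(\zeta_a)f'(\zeta_a)$, where
$$\vartheta_a(x)=\sigma^2+\frac{h\int_{x-h}^{x+h}n_\sigma}{n_\sigma(x-h)+n_\sigma(x+h)}\le\sigma^2+2h^2e^{h^2/(2\sigma^2)}\le C_H .$$
Given $G$, the variables $\vartheta_a(\zeta_a)$ are independent, with means $B_H(G_a)^2+\sigma^2$.

Apply (3) conditionally, with
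$$\Theta=\varepsilon^2\sum_{a\in I}\vartheta_a(\zeta_a)P_a,\qquad v=\varepsilon^2|I|\big(\mathbb EB_H(Z)^2+\sigma^2\big).$$
Conditional independence and Lemma S1(a) give
$$N^{-1}\,\mathbb E\,W_2\big(\mathrm{Law}(V\mid G),\mathcal N(0,v\,\mathrm{Id})\big)^2\le v^{-1}\big(C_H\varepsilon^4|I|+C\kappa_I^{1/2}\big)\to0 .$$
As $L\to\infty$ and then $H\to\infty$, we have $v\to\alpha^2\delta$. So $z_{\rm end}$ can be coupled within $o(1)$ to a centered isotropic Gaussian vector of variance
$$(1-\alpha^2\delta/2)^2+\alpha^2\delta=1+\alpha^4\delta^2/4.$$
This proves (S4).

**Joining the windows.** Take $G^1=y_1$. Using fresh randomness, couple $G^{k+1}$ to the endpoint of window $k$ as in (S4). Restarting $z$ at $G^{k+1}$ changes $d$ to at most $(1+\delta)d+C\delta^3+o(1)$.

Together with (S3), this gives the hypothesis of Lemma S3. So $\max d_l$ is negligible, and (S2) yields the first assertion of Proposition 5.

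Finally, sum (S3) over all layers with $R=1$. The $d_l$ are bounded, and the restarts contribute a bounded total. Since $\mathbb Ez_a^4\le C$, we obtain $\operatorname{avg}_a\mathbb E\hat g_a^4\le C$. ∎

## 4 Comparison of Jacobians

Fix $l\in I_k$. Let $\mathsf S,\mathsf B,\mathsf A,\mathsf B_0,\mathsf A_0$ be diagonal in the basis of layer $l$, with respective entries $s_a$, $B'(g_a)$, $A'(g_a)$, $B_0'(G_a)$, $A_0'(G_a)$. Define the residuals
$$r=\mathsf BQ_l-\mathsf B_0Q_{l_k},\qquad r'=\mathsf AQ_l-\mathsf A_0Q_{l_k}.$$
Writing $\Delta=\Delta_l$, we have
$$\Delta_{l+1}=\Delta+\varepsilon^2(\mathsf A\Delta+r')+\varepsilon\mathsf S(\mathsf B\Delta+r).$$

Put $\Omega=(\mathrm{Id}+\Delta^T\Delta)^{-1}$ and $\Lambda=\Delta\Omega\Delta^T$. Then $0\preceq\Lambda\preceq\mathrm{Id}$ and $\mathbb E\operatorname{tr}\Lambda\le e_l$. Both $\Omega$ and $\Omega\Delta^T$ have operator norm at most one. Concavity of $\log\det$ gives
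$$e_{l+1}-e_l\le\mathbb E\operatorname{tr}\Omega\big(\Delta_{l+1}^T\Delta_{l+1}-\Delta^T\Delta\big).$$

The matrix $\mathsf S$ is centered and independent of the other matrices, and $\mathsf S^2=\mathrm{Id}$. So the right side is at most
$$2\varepsilon^2\Big(\mathbb E\operatorname{tr}\Lambda\big(|\mathsf A|+\varepsilon^2\mathsf A^2+\mathsf B^2\big)+\eta_l\Big),\qquad\eta_l=\|r\|_2^2+\|r'\|_1+\varepsilon^2\|r'\|_2^2 .$$
By (6), the diagonal matrix in parentheses has entries at most $C(1+g_a^2)$. Splitting at $|g_a|=R$ gives
$$e_{l+1}\le(1+CR^2\varepsilon^2)e_l+C\varepsilon^2\big(e^{-R^2/10}+\|y_l-G^k\|^2+\eta_l\big).\tag{S5}$$

**Proof of Proposition 7.** By (S5), Proposition 5 and Lemma S3, it suffices to show that $\operatorname{avg}_l\eta_l$ is negligible.

Choose the neuron $a$ uniformly at random. Then $g_a-G_a$ is negligible in $L^2$. Since $B'\to B_0'$ and $A'\to A_0'$ locally uniformly, the differences
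$$B'(g_a)-B_0'(G_a),\qquad A'(g_a)-A_0'(G_a)$$
are negligible in probability. By (6) and the bound on $\hat g_a^4$, they are bounded in $L^4$ and $L^2$ respectively. Hence they are negligible in $L^3$ and $L^{3/2}$.

Hölder's inequality and (7) give
$$\|r\|_2\le C\|\mathsf B-\mathsf B_0\|_3+C\sqrt\delta,\qquad\|r'\|_1\le C\|\mathsf A-\mathsf A_0\|_{3/2}+C\sqrt\delta .$$
This handles the first two terms of $\eta_l$.

For the third, $|A'|\le C\varepsilon^{-2}$ gives $\operatorname{avg}_l\|\mathsf A\|_3^3\le C\varepsilon^{-2}$. Since $\|r'\|_2\le C(1+\|\mathsf A\|_3)$, we get $\varepsilon^2\operatorname{avg}_l\|r'\|_2^2\le C\varepsilon^{2/3}$. ∎

**Proof of Proposition 8.** On the first window we have $d_1=0$. For arbitrary weights, (S3) with $R=1$ gives $d_l\le C\delta$, and so $\|y_l-G\|^2\le C\delta$. Summing (S3) and dividing by $\varepsilon^2|I|$ gives $\operatorname{avg}_{a\in I}\mathbb E\hat g_a^4\le C$. Since $Q_1=\mathrm{Id}$, the bounds (7) follow directly from (2).

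The preceding argument now shows that $\eta=\delta+\operatorname{avg}_{l\in I}\eta_l$ is negligible, uniformly in the weights. By (S5),
$$e_{|I|+1}/\delta\le Ce^{CR^2\delta}\big(e^{-R^2/10}+\eta\big).$$
Let $L\to\infty$, then $\delta\to0$, then $R\to\infty$. ∎

## 5 Smooth rectifiers

Here $\gamma=0$ and $f_s(x)=\sigma_wx+s\varepsilon B(x)$. Let $\ell=\log NL$. In the recursion for $y$, clip the argument of $B$ to $[-\ell,\ell]$. Leave the formula for $Y$ unchanged.

Since $1/L\le\kappa_{\max}$, we have $\varepsilon\ell\to0$. So the clipped function satisfies $B(x)^2\le\omega x^4$, with a deterministic $\omega=\alpha^2/4+o(1)$.

**Lemma S4.** *Under the hypothesis of Theorem 2, the clipped process satisfies $\mathbb P(\max_a|g_a|>\ell)\to0$. Moreover, uniformly in $a$ and $R\ge1$,*
$$\mathbb Eg_a^41_{|g_a|>R}\le Ce^{-R^2/10}+o(1).$$

The lemma replaces damping in SM Sec. 3. Indeed, $A$ is linear and $|B(x)-B(z)|\le C(|x|+|z|)|x-z|$. So Lemma S2 holds with the second term on its left removed and $C\varepsilon^2x^41_{|x|>R}$ added on its right.

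Lemma S4 then gives (S3) without its second term, and it supplies the fourth moment bound directly. The remaining proofs of Propositions 5–7 are unchanged. With probability tending to one, clipping never acts, so Theorem 2 follows.

*Proof of Lemma S4.* Put $\lambda_l=\sigma_w^{-2(l-1)}\in[1,C]$. For each neuron $a$, the process $m_a(l)=\lambda_l^{1/2}\langle u_a,y_l\rangle$ is a martingale in $l$. Generate $y_1$ by $L$ preliminary independent $\mathcal N(0,\mathrm{Id}/L)$ steps, so that these martingales start at zero. Their predictable variances are
$$V_a(l)=1+\sum_{k<l}\lambda_{k+1}\Big(\beta^2+\varepsilon^2\sum_{b\in k}\rho_{ab}^2B(g_b)^2\Big).\tag{S6}$$
In any unit direction, each increment is conditionally symmetric and sub-Gaussian. Its variance proxy equals its conditional variance, which is at most $C\varepsilon^2\ell^4$.

**Hermite martingales.** Set $p=10\ell$. Let $\Pi$ denote any bound $C\ell^{C_1}$ with an absolute exponent $C_1$. All $m_a(l)$ and $V_a(l)$ have $L^{8p}$ norm at most $\Pi$. Put
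$$H_2=m^2-V,\qquad H_4=m^4-6Vm^2+3V^2.$$
For $b\in k$, let $H_{j,b}$ be the value of $H_j$ at $(m_b(k),V_b(k))$.

Fix $a$ and deterministic weights with $|w_b|\le C\varepsilon^2\rho_{ab}^2$. Then $\sum|w_b|\le C$ and $L\sum w_b^2\le C\kappa_{\max}$. We claim that
$$\Big\|\sum_bw_bH_{j,b}\Big\|_{L^p}\le\Pi\,\kappa_{\max}^{1/2},\qquad j=2,4.\tag{S7}$$

Expand the sum into at most $2L$ time increments, stopping term $b$ at its own layer. Since $\sum_bP_b=L\,\mathrm{Id}$, we have $|\sum c_bu_b|^2\le L\sum c_b^2$. Take $c_b=w_b\,\partial_mH_j$. This shows that the part of each increment that is linear in the noise has $L^p$ norm at most $\Pi\varepsilon\kappa_{\max}^{1/2}$.

The rest of the increment has norm at most $\Pi\varepsilon^2$. For $H_2$ its conditional mean is zero. For $H_4$ that mean is a weighted sum of conditional fourth cumulants, of size at most $\Pi\varepsilon^4$. Burkholder's inequality and $\varepsilon^2\le C\kappa_{\max}$ prove (S7).

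**A barrier for the variances.** Let $\theta_l=1+\eta e^{2\alpha^2\varepsilon^2l}$, with $\eta>0$ fixed so small that $\theta_l\le2$ for all $l\le L+1$. Put $\bar v_l=\lambda_l\theta_l$. Whenever $V\le\bar v$,
$$m^4\le H_4+6\bar vm^2-3V^2\le H_4+6\bar vH_2+3\bar v^2.\tag{S8}$$

For each pair $(a,l)$, apply (S7) with the weights $\omega\varepsilon^2\rho_{ab}^2\lambda_{k+1}\lambda_k^{-2}$ for $b\in k<l$, multiplied by $6\bar v_k$ when $j=2$. Take $p_0$ large. By Markov's inequality and a union bound, all these sums are uniformly $o(1)$ on an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le(NL)^{-2}$.

We show by induction on $l$ that, on $\mathcal E$, $V_a(l)\le\bar v_l$ for all $a$. Assume this for earlier layers. Then (S6) and (S8) give
$$V_a(l)\le1+o(1)+\sum_{k<l}\lambda_{k+1}\varepsilon^2\alpha^2\Big(\frac{1+3\theta_k^2}4+o(1)\Big).$$
On the other hand, $\bar v_1\ge1+\eta$ and
$$\bar v_{k+1}-\bar v_k=\lambda_{k+1}\varepsilon^2\alpha^2\big(3\theta_k-2+o(1)\big).$$
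The induction closes because, for $\theta\in[1+\eta,2]$,
$$3\theta-2-\frac{1+3\theta^2}4=\frac34(\theta-1)(3-\theta)\ge\frac34\eta .$$

**Tails.** For every real $u$, the process $\exp(um_a-u^2V_a/2)$ is a supermartingale. On $\mathcal E$ we have $V_a(l)\le2\lambda_l$, so
$$\mathbb P(|g_a|>x,\ \mathcal E)\le2e^{-x^2/4}.$$
A union bound at $x=\ell$ proves the first assertion. Integrating the tail, and using $\mathbb Eg_a^41_{\mathcal E^c}\le\Pi/(NL)$, proves the second. ∎
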